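# A Short Proof of the Influence Function Formulas for Maximum Association Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfons, Croux, and Filzmoser (2017) obtained the influence functions of the maximum association between two random vectors, and of the weighting vectors that attain it, at elliptical distributions. This article gives a short proof of their formulas. A sum-of-squares identity locates the maximum, a pair of inequalities yields the influence function of its value, and completing a square yields those of the weighting vectors. We assume that the largest canonical correlation is simple and that the bivariate association measure satisfies two regularity conditions under point mass contamination. For the weighting vectors, its value at the model must also have a positive derivative with respect to the correlation parameter. The two conditions are not listed in the original statement, but counterexamples show that it is false without some such conditions. Both hold for the Pearson, Spearman, and Kendall correlations at the normal model.

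**Keywords:** Canonical correlation; Influence function; Projection pursuit; Rank correlation; Robustness

## 1. Introduction

A measure $R$ of association between two real variables can be extended to random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, $p\ge q$, by searching for their most strongly associated projections. Alfons, Croux, and Filzmoser (2017), hereafter ACF, study the *maximum association*

$$\rho_R(X,Y)=\max_{\|\alpha\|=\|\beta\|=1}R(\alpha^tX,\beta^tY)\tag{1}$$

and the *weighting vectors* $\alpha_R,\beta_R$ at which it is attained. Their Theorem 1 expresses the influence functions of these three functionals, at an elliptical distribution, through the influence function of $R$. Because of its length, they defer the proof to a supplementary report.

For the Pearson correlation, (1) is the first canonical correlation, whose influence analysis goes back to Romanazzi (1992). Taskinen et al. (2006) treat canonical analysis based on robust scatter matrices, and Jin and Cui (2010) prove asymptotic normality for the projection pursuit version. The closest precedent for the theorem of ACF is the work of Croux and Ruiz-Gazen (2005) on principal components. The customary method for such results is to write down the Lagrange equations at the contaminated distribution, differentiate them with respect to the amount of contamination, and solve for the derivative of the maximizer, whose existence is taken for granted.

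This article only compares values of the objective function. There are no Lagrange multipliers and no optimality equations to differentiate, and the differentiability of the maximizer is part of the conclusion. The tools are familiar. The reduction to a bivariate elliptical family is due to ACF, the inequalities for the maximal value are the envelope argument of Danskin (1966), and completing the square is a standard device for maximization estimators (Pollard 1984, chap. VII; Sherman 1993). Our contribution is to combine them in coordinates where little calculation remains. The supplementary report of ACF was not available to us, so we compare with the customary method and not with the text of that report.

One qualification is needed. ACF list four conditions on $R$, none of which controls how $R$ behaves under contamination. Read literally, their theorem is therefore false (Section 4.4). We prove all of its formulas under two further conditions, which make the required passages to the limit explicit. Section 4 shows that they follow from the continuity and smoothness assumptions that ordinarily justify the customary method.

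## 2. Definitions and Basic Properties

### 2.1. The Model

Let $H_0$ be an elliptically symmetric distribution of $(X,Y)$, centered at zero, with positive definite scatter matrix $\Sigma$. The singular value decomposition of $\Sigma_{XX}^{-1/2}\Sigma_{XY}\Sigma_{YY}^{-1/2}$ provides canonical correlations $1>\rho_1\ge\dots\ge\rho_q\ge0$ and bases of canonical vectors $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_q$ such that

$$\alpha_j^t\Sigma_{XX}\alpha_k=\delta_{jk},\qquad \beta_j^t\Sigma_{YY}\beta_k=\delta_{jk},\qquad \alpha_j^t\Sigma_{XY}\beta_k=\rho_k\delta_{jk}.\tag{2}$$

Put $\rho_k=0$ for $k>q$. We assume throughout that $\rho_1>\rho_2$.

By ellipticity, the law of $(\alpha^tX,\beta^tY)$ depends only on its $2\times2$ scatter matrix. We write $F_r$ for this law when the diagonal entries are $1$ and the off-diagonal entry is $r$.

Fix a point $(x,y)$, with canonical variates $u_k=\alpha_k^tx$ and $v_k=\beta_k^ty$, and put $v_k=0$ for $k>q$. Let $H_\varepsilon=(1-\varepsilon)H_0+\varepsilon\Delta_{(x,y)}$, where $\Delta$ denotes a point mass. The influence function $\mathrm{IF}((x,y),T,H_0)$ of a functional $T$ is the right derivative of $T(H_\varepsilon)$ at $\varepsilon=0$ (Hampel et al. 1986).

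### 2.2. The Association Measure

The conditions of ACF are:

- **(i)** $R(U,V)=R(V,U)$.
- **(ii)** $R(aU+b,cV+d)=\operatorname{sign}(ac)R(U,V)$.
- **(iii)** $|R|\le1$.
- **(iv)** $\kappa(r)=R(F_r)$ is strictly increasing and differentiable on $(-1,1)$.

For $w=(r,u,v)\in W=(-1,1)\times\mathbb R^2$ and $\varepsilon>0$, define $G$ and $J_\varepsilon$ by

$$G(\varepsilon,w)=R\big((1-\varepsilon)F_r+\varepsilon\Delta_{(u,v)}\big)=\kappa(r)+\varepsilon J_\varepsilon(w),\tag{3}$$

and let $G(0,w)=\kappa(r)$. Thus $J_\varepsilon(w)$ is the difference quotient whose limit is $\mathrm{IF}((u,v),R,F_r)$.

Put $w_1=(\rho_1,u_1,v_1)$. Write $\mathrm{IF}_1$ and $\mathrm{IF}_2$ for the partial derivatives of $\mathrm{IF}((u,v),R,F_{\rho_1})$ in $u$ and $v$ at $(u_1,v_1)$. The two further conditions say that the difference quotient inherits continuity and a first-order expansion from its limit.

- **(v)** As $\varepsilon\downarrow0$, $G(\varepsilon,w)\to\kappa(r)$ uniformly on compact subsets of $W$. As $(\varepsilon,w)\to(0,w_1)$, $J_\varepsilon(w)\to\mathrm{IF}((u_1,v_1),R,F_{\rho_1})$, which is finite.
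- **(vi)** The derivatives $\mathrm{IF}_1,\mathrm{IF}_2$ exist and, as $(\varepsilon,w)\to(0,w_1)$,
$$J_\varepsilon(w)-J_\varepsilon(w_1)=\mathrm{IF}_1\,(u-u_1)+\mathrm{IF}_2\,(v-v_1)+O(|r-\rho_1|)+o(\varepsilon+|u-u_1|+|v-v_1|).$$

Both conditions concern the bivariate measure alone and make no reference to the maximization problem.

Definition (1) presupposes that the maximum is attained, and any maximizer may be used. By (ii), $(\alpha,\beta)$ and $(-\alpha,-\beta)$ give the same value. We choose the sign so that $\alpha_R^t\Sigma_{XX}\alpha_1\ge0$.

## 3. Fisher Consistency and Influence Functions

Write $\alpha=\sum_k a_k\alpha_k$ and $\beta=\sum_k b_k\beta_k$, with $b_k=0$ for $k>q$. By (ii), we may maximize over $\|a\|=\|b\|=1$ and rescale $\alpha$ and $\beta$ afterward. The sign convention becomes $a_1\ge0$. By (2), the projection maps $H_\varepsilon$ to $(1-\varepsilon)F_r+\varepsilon\Delta_{(u,v)}$, where

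$$r=\sum_k\rho_ka_kb_k,\qquad u=\sum_k a_ku_k,\qquad v=\sum_k b_kv_k.\tag{4}$$

The objective function is therefore (3), evaluated at (4). The first unit vectors $(a,b)=(e_1,e_1)$ correspond to $w=w_1$.

Collect the remaining coordinates in $\theta=(a_2,\dots,a_p,b_2,\dots,b_q)$. Since $\|a\|^2+\|b\|^2=2$,

$$2(\rho_1-r)=\rho_1(a_1-b_1)^2+Q(\theta),\qquad Q(\theta)=\rho_1\|\theta\|^2-2\sum_{k\ge2}\rho_ka_kb_k\ \ge\ (\rho_1-\rho_2)\|\theta\|^2.\tag{5}$$

Hence $r\le\rho_1$, and replacing $b$ by $-b$ gives $|r|\le\rho_1$. Moreover, for $a_1\ge0$, equality $r=\rho_1$ forces $(a,b)=(e_1,e_1)$, and $r\to\rho_1$ forces $(a,b)\to(e_1,e_1)$. With (iv), this gives Fisher consistency:

$$\rho_R(H_0)=\kappa(\rho_1),\qquad \alpha_R(H_0)=\alpha_1/\|\alpha_1\|,\qquad \beta_R(H_0)=\beta_1/\|\beta_1\|.$$

**Theorem 1.** *Let $H_0$ be elliptically symmetric with positive definite scatter matrix and $\rho_1>\rho_2$. Let $R$ satisfy (i)–(v). Then the influence function of $\rho_R$ at $(x,y)$ exists, and*

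$$\mathrm{IF}((x,y),\rho_R,H_0)=\mathrm{IF}((u_1,v_1),R,F_{\rho_1}).\tag{6}$$

*If also (vi) holds and $\kappa'(\rho_1)>0$, then the influence functions of the weighting vectors at $(x,y)$ exist, and*

$$\mathrm{IF}((x,y),\alpha_R,H_0)=\frac1{\|\alpha_1\|}\Big(I-\frac{\alpha_1\alpha_1^t}{\|\alpha_1\|^2}\Big)\sum_{k=2}^pa_k^*\alpha_k,\qquad a_k^*=\frac{\rho_1u_k\,\mathrm{IF}_1+\rho_kv_k\,\mathrm{IF}_2}{(\rho_1^2-\rho_k^2)\,\kappa'(\rho_1)},\tag{7}$$

$$\mathrm{IF}((x,y),\beta_R,H_0)=\frac1{\|\beta_1\|}\Big(I-\frac{\beta_1\beta_1^t}{\|\beta_1\|^2}\Big)\sum_{k=2}^qb_k^*\beta_k,\qquad b_k^*=\frac{\rho_ku_k\,\mathrm{IF}_1+\rho_1v_k\,\mathrm{IF}_2}{(\rho_1^2-\rho_k^2)\,\kappa'(\rho_1)}.\tag{8}$$

These are formulas (15)–(17) of ACF. The requirement $\kappa'(\rho_1)>0$ is implicit there, since they divide by this number.

*Proof.* Let $(a_\varepsilon,b_\varepsilon)$ be a maximizer at $H_\varepsilon$, with corresponding values $r_\varepsilon$, $w_\varepsilon$, and $\theta_\varepsilon$.

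*The maximum association.* Comparing with $(e_1,e_1)$, and using $r_\varepsilon\le\rho_1$, we obtain

$$\kappa(\rho_1)+\varepsilon J_\varepsilon(w_1)\ \le\ \rho_R(H_\varepsilon)=\kappa(r_\varepsilon)+\varepsilon J_\varepsilon(w_\varepsilon)\ \le\ \kappa(\rho_1)+\varepsilon J_\varepsilon(w_\varepsilon).\tag{9}$$

The points (4) stay in a compact subset of $W$, so the first part of (v) and (9) give $\kappa(r_\varepsilon)\to\kappa(\rho_1)$. Then $r_\varepsilon\to\rho_1$ by (iv), and $(a_\varepsilon,b_\varepsilon)\to(e_1,e_1)$ by (5). In particular $w_\varepsilon\to w_1$. Subtract $\kappa(\rho_1)$ in (9) and divide by $\varepsilon$. The second part of (v) now gives (6).

*The weighting vectors.* Near $(e_1,e_1)$, the coordinates $a_1$ and $b_1$ are determined by $\theta$ and equal $1+O(\|\theta\|^2)$. Hence (4) and (5) give

$$r-\rho_1=-\tfrac12Q(\theta)+O(\|\theta\|^4),\quad u-u_1=\sum_{k\ge2}a_ku_k+O(\|\theta\|^2),\quad v-v_1=\sum_{k\ge2}b_kv_k+O(\|\theta\|^2).$$

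Write $f_\varepsilon(\theta)$ for the objective function and put $c=\kappa'(\rho_1)$. Inserting these expressions in (3), and using (iv) and (vi), we find as $(\varepsilon,\theta)\to(0,0)$ that

$$f_\varepsilon(\theta)-f_\varepsilon(0)=-\frac c2Q(\theta)+\varepsilon\sum_{k\ge2}\big(a_ku_k\,\mathrm{IF}_1+b_kv_k\,\mathrm{IF}_2\big)+o(\varepsilon^2+\|\theta\|^2).$$

The numbers in (7) and (8) satisfy

$$c(\rho_1a_k^*-\rho_kb_k^*)=u_k\,\mathrm{IF}_1,\qquad c(\rho_1b_k^*-\rho_ka_k^*)=v_k\,\mathrm{IF}_2.$$

With $\theta^*=(a_2^*,\dots,a_p^*,b_2^*,\dots,b_q^*)$, we can therefore complete the square:

$$f_\varepsilon(\theta)-f_\varepsilon(0)=\frac c2\,\varepsilon^2Q(\theta^*)-\frac c2\,Q(\theta-\varepsilon\theta^*)+o(\varepsilon^2+\|\theta\|^2).\tag{10}$$

Put $d_\varepsilon=\theta_\varepsilon-\varepsilon\theta^*$. Since $\theta_\varepsilon\to0$ and $f_\varepsilon(\theta_\varepsilon)\ge f_\varepsilon(\varepsilon\theta^*)$, it follows from (5) and (10) that

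$$(\rho_1-\rho_2)\|d_\varepsilon\|^2\le Q(d_\varepsilon)=o(\varepsilon^2+\|d_\varepsilon\|^2).$$

Thus $d_\varepsilon=o(\varepsilon)$, and the maximizer before rescaling is

$$\alpha_1+\varepsilon\sum_{k=2}^pa_k^*\alpha_k+o(\varepsilon),\qquad \beta_1+\varepsilon\sum_{k=2}^qb_k^*\beta_k+o(\varepsilon).$$

The map $z\mapsto z/\|z\|$ has derivative $(I-zz^t/\|z\|^2)/\|z\|$, which gives (7) and (8). $\square$

ACF assume $\rho_1>\dots>\rho_q>0$, whereas only the first gap is used here. Attainment of the maximum is also inessential. If (1) is read as a supremum, and the weighting vectors as any pair within $o(\varepsilon^2)$ of it, the two comparisons in the proof change by $o(\varepsilon^2)$ and the conclusions remain valid.

## 4. Examples

This section examines conditions (v) and (vi). It is not needed for the proof of Theorem 1.

**Proposition 1.** *Assume (iv).*

*(a) Suppose that $G(\varepsilon,w)\to\kappa(r)$ uniformly on compact sets, and that $\partial_\varepsilon G$ and $\nabla_w\partial_\varepsilon G$ exist and are continuous near $(0,w_1)$, for $\varepsilon\ge0$. Then (v) and (vi) hold.*

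*(b) Suppose that $G(\varepsilon,w)=\kappa(r)+\varepsilon A(w)+\varepsilon^2B(\varepsilon,w)$, with $A$ continuous on $W$ and $B$ continuous on $[0,\frac12]\times W$. Then (v) holds, and (vi) holds if $A$ is differentiable at $w_1$.*

*Proof.* In (a), $J_\varepsilon(w)=\int_0^1\partial_\varepsilon G(\tau\varepsilon,w)\,d\tau$. Hence $J_\varepsilon$ and $\nabla_wJ_\varepsilon$ extend continuously to $\varepsilon=0$, where they equal the influence function of $R$ and its gradient. This gives (v), and the mean value theorem gives (vi).

In (b), $J_\varepsilon=A+\varepsilon B$, so $A$ is the influence function of $R$ and (v) follows. For (vi), expand $A$ and note that $\varepsilon\{B(\varepsilon,w)-B(\varepsilon,w_1)\}=o(\varepsilon)$. $\square$

Part (a) covers the setting of the customary method. That method exchanges the derivative in $\varepsilon$ with derivatives in the projection directions, and continuity of the mixed derivatives is the usual justification. The uniform convergence serves only to prove that the maximizers converge. It can be dropped if their influence functions are assumed to exist.

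### 4.1. Pearson Correlation

Suppose that the marginals of $F_r$ have finite variance $\sigma^2$. Then

$$G(\varepsilon,w)=\frac{\sigma^2r+\varepsilon uv}{\sqrt{(\sigma^2+\varepsilon u^2)(\sigma^2+\varepsilon v^2)}}.$$

This function is smooth, so (v) and (vi) hold at every point by Proposition 1(a).

### 4.2. Spearman and Kendall Correlation

Suppose that $F_r$ has a density and that (iv) holds. For $(U,V)\sim F_r$, put $s(u)=E\operatorname{sign}(u-U)$ and

$$h(w)=E[\operatorname{sign}(U-u)\operatorname{sign}(V-v)],$$
$$m(w)=s(u)s(v)+E[\operatorname{sign}(U-u)s(V)]+E[s(U)\operatorname{sign}(V-v)].$$

In terms of independent copies $(U_i,V_i)$ from the contaminated distribution, the Kendall correlation is $E[\operatorname{sign}(U_1-U_2)\operatorname{sign}(V_1-V_2)]$. The Spearman correlation is

$$3E[\operatorname{sign}(U_1-U_2)\operatorname{sign}(V_1-V_3)]/(1-\varepsilon^3).$$

Here we use midranks, so that (ii) holds in the presence of an atom. Their variance is $(1-\varepsilon^3)/12$. Conditioning on which copies come from the atom gives

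$$G_K=(1-\varepsilon)^2\kappa_K+2\varepsilon(1-\varepsilon)h,\qquad G_S=\frac{(1-\varepsilon)^3\kappa_S+3\varepsilon(1-\varepsilon)^2m+3\varepsilon^2(1-\varepsilon)h}{1-\varepsilon^3}.$$

Represent $(U,V)$ as $(Z_1,rZ_1+\sqrt{1-r^2}Z_2)$ with $(Z_1,Z_2)\sim F_0$. Dominated convergence then shows that $h$ and $m$ are continuous. Proposition 1(b) applies with $A=2(h-\kappa_K)$ and $A=3(m-\kappa_S)$, respectively. These are the known influence functions (Croux and Dehon 2010).

Thus (v) always holds, and (vi) holds wherever the influence function is differentiable in $(r,u,v)$. At the normal model this is every point. Indeed, after a shift of the integration variables, each expectation is the integral of a fixed bounded function against a Gaussian density depending smoothly on $w$.

### 4.3. M-Association

Let $R=C_{12}/\sqrt{C_{11}C_{22}}$, where the bivariate location and scatter functional $T=(\mu,C)$ solves $\int\psi(z,T)\,dF(z)=0$. Put $T_1=T(F_{\rho_1})$ and $\Lambda(T,r)=\int\psi(z,T)\,dF_r(z)$. We make the usual assumptions for an M-functional:

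- $T$ is weakly continuous at each $F_r$.
- $\Lambda$ is $C^2$ near $(T_1,\rho_1)$, with nonsingular Jacobian in $T$.
- $\psi$ is $C^2$ near $((u_1,v_1),T_1)$. For Huber weights, this excludes only the points at which a weight function has a corner.

Weak continuity and compactness give the uniform convergence in Proposition 1(a). Near $(0,w_1)$, weak continuity also identifies $T$ with the local solution of

$$(1-\varepsilon)\Lambda(T,r)+\varepsilon\psi((u,v),T)=0.$$

By the implicit function theorem, this solution is $C^2$ in $(\varepsilon,w)$. So is $G$, and (v) and (vi) follow.

### 4.4. Counterexamples

**Proposition 2.** *At a normal model with $p=2$ and $q=1$, there are measures $R_1$ and $R_2$ satisfying (i)–(iv), with $\kappa(r)=r$, and a point $(x,y)$ with the following properties. Formula (6) fails for $R_1$. Formula (7) fails for $R_2$, although $R_2$ satisfies (v) and has a smooth influence function. In each case both sides of the formula exist.*

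*Proof.* Let $\Phi_r$ be the standard bivariate normal law with correlation $r$. Consider the laws that are, up to a shift and rescaling of each coordinate, of the form $(1-\varepsilon)\Phi_r+\varepsilon\Delta_{(u,v)}$ with $0<\varepsilon<1$. Such a law determines $\varepsilon$, $|u|$, and $|v|$. On these laws, with $R_P$ the Pearson correlation, define

$$(R_1,R_2)=\begin{cases}\big((1-\varepsilon)R_P,\ R_P\big)&\text{if }|u|=|v|=1,\\[2pt] \big(R_P,\ (1-\varepsilon^{3/2})R_P\big)&\text{otherwise.}\end{cases}$$

On all other laws let $R_1=R_2=R_P$. Both measures satisfy (i)–(iv).

Take $\Sigma_{XX}=I$, $\Sigma_{YY}=1$, $\Sigma_{XY}=(\rho,0)^t$ with $0<\rho<1$, and contaminate at $x=(1,1)^t$, $y=1$. Then $|v|=1$ and $u^2=1+2a_1a_2$, so the first case of the definition occurs exactly when $a_1a_2=0$.

For $R_P$ we have $\mathrm{IF}_1=1-\rho$, and (7) equals $(0,(1-\rho)/\rho)^t$. For small $\varepsilon>0$, the Pearson maximizer therefore has $a_1a_2\ne0$. By (10), its value exceeds the value at $(a,b)=(e_1,1)$ by only $O(\varepsilon^2)$.

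It follows that $\rho_{R_1}(H_\varepsilon)=\rho_{R_P}(H_\varepsilon)$ for small $\varepsilon$. But $\mathrm{IF}((1,1),R_1,\Phi_\rho)=\mathrm{IF}((1,1),R_P,\Phi_\rho)-\rho$, so (6) fails for $R_1$.

The difference quotients of $R_2$ and $R_P$ differ by at most $\varepsilon^{1/2}$. Hence $R_2$ has the same influence function as $R_P$ and satisfies (v). Moving to a direction with $a_1a_2\ne0$ multiplies the Pearson value by $1-\varepsilon^{3/2}$, a loss that outweighs the possible gain of $O(\varepsilon^2)$. The directions $a=\pm e_2$ have value $O(\varepsilon)$. Thus $\alpha_{R_2}(H_\varepsilon)=e_1$ for small $\varepsilon$. Its influence function at this point is zero, contrary to (7). $\square$

## 5. Conclusions

In canonical coordinates, identity (5) does most of the work behind the formulas of ACF. It gives Fisher consistency, forces the contaminated maximizers to converge, and supplies the quadratic form whose $2\times2$ blocks produce the denominators $\rho_1^2-\rho_k^2$. Under (i)–(v) and $\rho_1>\rho_2$, one comparison of objective values gives the influence function of the maximum association. With (vi) and $\kappa'(\rho_1)>0$, a second comparison gives those of the weighting vectors. Proposition 2 shows that neither (v) nor (vi) can simply be omitted. We do not claim that they are the weakest possible conditions.
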